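# Generalized Nash Equilibrium Seeking Above the Compactness Threshold: A Cubic Return Law and the Need for Equal Dual Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed-time generalized Nash equilibrium (GNE) algorithm of Mudrik, Kaminer, Kragelund, and Clark descends a smoothed Fischer-Burmeister residual whose sublevel sets are compact only below a threshold $c^*$. Its guarantees stop at that threshold. This paper asks what the unmodified algorithm does above it. We prove that every trajectory returns, for potential games with arbitrary smooth convex constraints and for general strongly monotone games with a class of constraints that includes all real-analytic convex ones. The accumulated gain needed for the return has exactly the order of the cube of the initial multipliers. The return is not a property of the residual alone. The primal gain may be chosen freely, but if the equality and inequality multipliers receive different gains, however close, an open set of trajectories escapes to infinity in some quadratic game with affine constraints. We also identify $c^*$ as half the squared distance to infeasibility, and we extend the distributed guarantee to every bounded set of initial conditions.

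## I. Introduction

A standard way to compute a variational GNE [3] is to write its Karush-Kuhn-Tucker (KKT) conditions as equations, using the Fischer-Burmeister (FB) function [4], and to decrease the squared residual [5], [6]. Steepest descent on such a residual needs no projections or matrix inversions. It has been studied as a neural network for complementarity problems [7] and, without constraints, as Hamiltonian gradient descent [8].

Convergence proofs for these methods usually rest on bounded sublevel sets or on a Polyak-Łojasiewicz (PL) inequality. Both can fail for KKT systems, because the multipliers can grow while the residual stays bounded. One remedy is to change the residual, as with the penalized FB function [9]. Another is to use the FB function in a different vector field, as in recent multiplier and sliding-mode designs [10], [11]. Neither says how plain descent behaves.

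The question is central to the optimization Lyapunov function (OLF) framework of Mudrik et al. [2] and its distributed realization [1], where plain descent is chosen because it splits among agents. The guarantees in [1] require the initial OLF value to lie below a compactness threshold $c^*$. Above it, the OLF still decreases and has no spurious critical points, but a trajectory might follow a valley to infinity. We ask whether this happens and, if it does not, how long the return takes.

There are four results. First, $c^*=\rho^2/2$, where $\rho$ is the distance to infeasibility. This number is finite even for affine constraints. Second, and mainly, the centralized flow converges from every initial condition. On each sublevel set, its return time is bounded above and below by multiples of the cube of the initial state. Third, this global convergence holds for all the games considered if and only if the two multiplier blocks have equal gains. Fourth, the distributed algorithm converges from any bounded set of initial conditions once its consensus gains are large. Table I compares these statements with [1].

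**Table I. Guarantees for the smoothed FB gradient flow.**

| Feature | [1] | This paper |
|---|---|---|
| Threshold $c^*$ | Existence | $\rho^2/2$ |
| Centralized initial conditions | Below $c^*$ | All |
| Return time | Not treated | Exact order $(1+\lVert z(0)\rVert)^3$ |
| Unequal dual gains | Not treated | Escape for every ratio $\ne1$ |
| Distributed initial conditions | Below $c^*$ | Any bounded set |

The convergence results use one hypothesis beyond those of [1], Assumption 2.4. It excludes only games that have no potential and also have a non-analytic constraint with degenerate curvature. That case remains open.

Section II states the problem, and Section III computes the threshold. Sections IV and V prove the return law and the escape result. Section VI treats the distributed algorithm, and Section VII gives two examples.

## II. Problem Formulation

Each of $N$ agents minimizes a cost $J_i(x)$ over its own block $x_i$ of $x\in\mathbb R^n$. The shared constraints are $g(x)\le0$ and $Ax=b$, with $p\ge1$ inequalities and $m\ge0$ equalities. The pseudo-gradient is $F=\mathrm{col}(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. The first three assumptions are those of [1].

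**Assumption 2.1 (Strong Monotonicity).** $F$ is strongly monotone with modulus $m_F>0$.

**Assumption 2.2 (Smoothness and Convexity).** All $J_i$ and $g_j$ are $C^2$, each $g_j$ is convex, and $A$ has full row rank.

**Assumption 2.3 (Slater's Condition).** The feasible set is bounded and contains a point with $g(x)<0$.

Call a convex $C^2$ function $\phi$ *curvature regular* if, for each compact set, there is a constant $C$ such that all $x,y$ in that set satisfy
$$(y-x)^\top\nabla^2\phi(x)(y-x)\le C\big[\phi(y)-\phi(x)-\nabla\phi(x)^\top(y-x)\big].\tag{1}$$

**Assumption 2.4 (Potential or Regular Curvature).** Either $F$ is a gradient, or every $g_j$ is curvature regular.

**Lemma 2.5 (Curvature-Regular Functions).** A convex function on $\mathbb R^n$ is curvature regular if it is real analytic, or if it is $C^2$ with positive definite Hessian.

Appendix I contains the proof. The property is also preserved by sums and by affine changes of the argument.

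Fix $\epsilon>0$ and let $z=\mathrm{col}(x,\lambda,\mu)$. Put
$$\tilde\lambda_j=\tfrac12\Big(\lambda_j+\sqrt{\lambda_j^2+\epsilon^2}\Big),\qquad r_j=\sqrt{\lambda_j^2+g_j(x)^2+\epsilon^2}.$$
Write $h(x)=\mathrm{col}(g(x),Ax-b)$, let $G$ be its Jacobian, and set $\nu=\mathrm{col}(\tilde\lambda,\mu)$. The stationarity vector $S$ of [1], [2] has the blocks
$$S_1=F(x)+G^\top\nu,\qquad S_2=Ax-b,\qquad S_{3j}=r_j-\lambda_j+g_j(x).\tag{2}$$
The OLF is $V=\frac12\|S\|^2$, with sublevel sets $\Omega_c=\{V\le c\}$. We study the feedback
$$\dot z=-\sigma(t)\,\mathrm{diag}(\gamma_xI,\,I,\,\gamma_\mu I)\,\nabla V(z),\qquad\sigma(t)=\frac{\mu_c}{T-t},\tag{3}$$
with $\mu_c,\gamma_x,\gamma_\mu>0$. The unnormalized Hessian-gradient feedback of [1] is the case $\gamma_x=\gamma_\mu=1$.

The accumulated gain $\tau=\mu_c\ln\frac{T}{T-t}$ maps $[0,T)$ onto $[0,\infty)$. With primes denoting $d/d\tau$, (3) becomes
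$$x'=-\gamma_x\nabla_xV,\qquad\lambda'=-\nabla_\lambda V,\qquad\mu'=-\gamma_\mu\nabla_\mu V.\tag{4}$$
Every solution satisfies
$$\int\|\nabla V\|^2\,d\tau\le\frac{V(z(0))}{\min\{1,\gamma_x,\gamma_\mu\}},\tag{5}$$
so it has finite length on bounded intervals and extends to all $\tau\ge0$. The vector field need only be continuous, and our statements apply to every solution.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. Constants may depend on the game, on $\epsilon$, on $\gamma_x,\gamma_\mu$, and on the levels of $V$ under discussion. They never depend on the point or the trajectory.

## III. Sublevel Sets of the Optimization Lyapunov Function

### A. A Dissipation Identity

Define the positive numbers
$$D_j=d\tilde\lambda_j/d\lambda_j,\qquad\alpha_j=1-\lambda_j/r_j,\qquad\beta_j=1+g_j/r_j,$$
and the matrices $H_g=\sum_j\tilde\lambda_j\nabla^2g_j\succeq0$ and $H=\nabla F+H_g$. Differentiating (2) gives
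$$\begin{aligned}\nabla_xV&=H^\top S_1+A^\top S_2+\textstyle\sum_j\beta_jS_{3j}\nabla g_j,\\ \partial_{\lambda_j}V&=D_j\nabla g_j^\top S_1-\alpha_jS_{3j},\qquad\nabla_\mu V=AS_1.\end{aligned}\tag{6}$$
The cross terms cancel in the combination
$$\begin{aligned}Q&:=S_1^\top\nabla_xV-\sum_j\frac{\beta_jS_{3j}}{D_j}\partial_{\lambda_j}V-S_2^\top\nabla_\mu V\\&\phantom{:}=S_1^\top HS_1+\sum_j\frac{\alpha_j\beta_j}{D_j}S_{3j}^2\ \ge0.\end{aligned}\tag{7}$$
This is the usual block elimination for KKT Jacobians. Applied to a null vector of $\nabla S^\top$ in place of $S$, it forces the first and third blocks to vanish, and the rank of $A$ then removes the second. Thus $\nabla S$ is everywhere nonsingular, as noted in [1], [2].

### B. The Exact Compactness Threshold

Let $\mathcal K$ be the set of vectors $\mathrm{col}(v,w)$ for which the system $g(x)\le v$, $Ax-b=w$ has a solution. The *feasibility margin*
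$$\rho=\mathrm{dist}(0,\mathbb R^{p+m}\setminus\mathcal K)\tag{8}$$
is the right-hand-side version of Renegar's distance to infeasibility [12].

**Lemma 3.1 (Sublevel Set Estimates).** Under Assumptions 2.1–2.3, $0<\rho<\infty$, and $S$ has a unique zero $z^*$. On each $\Omega_c$, the variable $x$ lies in a compact convex set $X$, each $\lambda_j\ge-\sqrt{2c}$, and
$$\begin{gathered}\tilde\lambda_j\asymp1+|\lambda_j|,\qquad\|\nu\|\asymp1+\|z\|,\qquad D_j\asymp\beta_j\asymp1,\qquad\alpha_j\asymp\tilde\lambda_j^{-2},\\ 1-D_j\lesssim\tilde\lambda_j^{-2},\qquad|1-\beta_j|+|S_{3j}-g_j|\lesssim\tilde\lambda_j^{-1}.\end{gathered}\tag{9}$$
Moreover, for each $\rho_1\in(0,\rho)$ there is a constant $C$ such that
$$-\nu^\top h(x)\ge\rho_1\|\nu\|-C\quad\text{on }\Omega_c.\tag{10}$$

**Proposition 3.2 (Exact Threshold).** Under Assumptions 2.1–2.3, $\Omega_c$ is compact if and only if $c<c^*:=\rho^2/2$.

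Both statements are proved in Appendix II.

## IV. Centralized Convergence Analysis

### A. Main Convergence Result

**Theorem 4.1 (Global Convergence and the Cubic Return Law).** Let Assumptions 2.1–2.4 hold, with $\gamma_\mu=1$ and any $\gamma_x>0$. Fix $c_0\in(0,c^*)$ and any $c>c_0$. There is a constant $C$ such that every solution of (4) with $z(0)\in\Omega_c$ has the following properties.

1. *Boundedness:* $\|z(\tau)\|\le C(1+\|z(0)\|)$ for all $\tau\ge0$.
2. *Return time:* $\tau_*=\inf\{\tau:V(z(\tau))\le c_0\}$ satisfies
$$C^{-1}(1+\|z(0)\|)^3\le1+\tau_*\le C(1+\|z(0)\|)^3.\tag{11}$$
3. *Convergence:* with $\underline\sigma=\min_{\Omega_{c_0}}\sigma_{\min}(\nabla S)>0$,
$$V(z(\tau))\le c_0\,e^{-2\underline\sigma^2\min\{1,\gamma_x\}(\tau-\tau_*)}\qquad(\tau\ge\tau_*).\tag{12}$$

In particular, every solution of (3) converges to $z^*$ as $t\to T^-$.

The threshold therefore governs only the uniformity of convergence. If $c\ge c^*$, then $\Omega_c$ is unbounded, and (11) gives $\sup_{z(0)\in\Omega_c}V(z(t))\ge c^*$ at every $t<T$.

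**Remark 4.2 (Regularized gain).** The implementable gain $\mu_c/(T-t+\bar\varepsilon)$ used in [1] accumulates only $\mu_c\ln(1+T/\bar\varepsilon)$ by the deadline. By (11), for large $z(0)\in\Omega_c$, reaching $\Omega_{c_0}$ by time $T$ requires $\bar\varepsilon$ to be exponentially small in $\|z(0)\|^3$, and that order suffices.

### B. Proof of Theorem 4.1

We pair $V$ with a negative Lagrangian, which grows linearly along the unbounded parts of $\Omega_c$. Combining a Lagrangian with a squared KKT residual recalls the exact augmented Lagrangians of Di Pillo and Grippo [13], although the Lagrangian enters here with the opposite sign.

Step 1 shows that this function dissipates, up to an integrable error and the circulation $\int F^\top dx$. Steps 2 and 3 control the circulation when there is no potential. Steps 4 and 5 prove the two sides of (11). All points below lie in the forward-invariant set $\Omega_c$, and we write
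$$R=Q+\|\nabla V\|^2.$$

#### Step 1: Dissipation of a Negative Lagrangian

Let $\chi(s)=\epsilon^2/(2\max\{s,s_0\})$, where $s_0>0$ is chosen so that $\chi(s_0)>\max_{j,\,x\in X}|g_j(x)|$. Put $\chi_j=\chi(\lambda_j)$ and
$$q=h(x)+\mathrm{col}(\chi_1,\dots,\chi_p,0).$$
We claim that $|q_j-S_{3j}|\lesssim|S_{3j}|/\tilde\lambda_j$ for $j\le p$. For $\lambda_j\ge s_0$, this follows from
$$(r_j+\lambda_j-g_j)S_{3j}=\epsilon^2+2\lambda_jg_j=2\lambda_jq_j,$$
since $r_j-\lambda_j-g_j$ is bounded. For $\lambda_j\le s_0$, the pair $(x,\lambda_j)$ ranges over a compact set. There $S_{3j}$ has no zero, because a zero requires $\lambda_j>0$ and $|g_j|=\epsilon^2/(2\lambda_j)\ge\chi(s_0)$. The claim follows by compactness.

By (7), (9), and the claim,
$$\|S_1\|\lesssim\sqrt Q,\qquad|S_{3j}|+|q_j|\lesssim\tilde\lambda_j\sqrt Q,\tag{13}$$
$$q_j,\quad D_jq_j,\quad\beta_jS_{3j},\quad\beta_jS_{3j}/D_j\quad\text{all equal}\quad S_{3j}+O(\sqrt Q).\tag{14}$$
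Define
$$\Lambda(z)=-\nu^\top h(x)-\sum_j\int_0^{\lambda_j}\chi(s)\,d\tilde\lambda(s).$$
The integrals grow at most logarithmically, so (10) gives
$$\tfrac\rho2\|\nu\|-C\le\Lambda\le C\|\nu\|.\tag{15}$$

Along a solution, $\Lambda'=-q^\top\nu'-(S_1-F)^\top x'$. Because $\gamma_\mu=1$, comparison with (7) through (14) yields
$$q^\top\nu'=-\sum_jD_jq_j\,\partial_{\lambda_j}V-S_2^\top\nabla_\mu V=Q+O(\sqrt Q\,\|\nabla V\|).$$
Also $S_1^\top x'=O(\sqrt Q\|\nabla V\|)$. Hence
$$\Lambda'\le-\tfrac12R+C\|\nabla V\|^2+F(x)^\top x'.\tag{16}$$

#### Step 2: A Two-Point Inequality

Suppose that every $g_j$ is curvature regular. Take any $z^0,z^1\in\Omega_c$. Superscripts indicate the point of evaluation, and $\Delta$ denotes the value at $z^1$ minus the value at $z^0$. We show that
$$\|\Delta x\|^3\lesssim\eta\,\|\Delta z\|^2,\qquad\eta:=(R^0+R^1)^{1/2}.\tag{17}$$

Introduce the nonnegative numbers
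$$d_j^0=\Delta g_j-\nabla g_j(x^0)^\top\Delta x,\qquad d_j^1=\nabla g_j(x^1)^\top\Delta x-\Delta g_j,\qquad e_j=-\Delta\tilde\lambda_j\,\Delta\chi_j,$$
and set
$$Z=m_F\|\Delta x\|^2+\sum_j\big(\tilde\lambda_j^0d_j^0+\tilde\lambda_j^1d_j^1+e_j\big).$$
Expanding $S_1$ gives
$$\Delta S_1^\top\Delta x=\Delta F^\top\Delta x+\Delta\nu^\top\Delta h+\sum_j(\tilde\lambda_j^0d_j^0+\tilde\lambda_j^1d_j^1)\ge Z+\Delta\nu^\top\Delta q.$$
The left side is $O(\eta\sqrt Z)$, and $\|\Delta\nu\|\le\|\Delta z\|$. Therefore
$$Z\le C\eta^2+2\|\Delta z\|\,\|\Delta q\|.\tag{18}$$

To bound $\Delta q$, use the identity
$$\|\Delta q\|^2=\Delta(G^\top q)^\top\Delta x-\sum_j(q_j^0d_j^0+q_j^1d_j^1)+\sum_j\Delta q_j\,\Delta\chi_j.$$
We estimate its three terms in turn.

By (6) and (14), $G^\top q=-H^\top S_1+O(\eta)$ at either point. There we also have $S_1^\top H_gS_1\le Q$, while (1) gives $\Delta x^\top H_g\Delta x\lesssim Z$. The Cauchy-Schwarz inequality for $H_g$, together with the boundedness of $\nabla F$ on $X$, shows that the first term is $O(\eta\sqrt Z)$.

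The second term is $O(\eta Z)$ by (13).

For the third, let $l_-\le l_+$ be the two values of $\tilde\lambda_j$. Since $|d\chi/d\tilde\lambda|\lesssim\tilde\lambda^{-2}$, we have $l_-^2|\Delta\chi_j|\lesssim l_+-l_-$, and so $(l_-|\Delta\chi_j|)^2\lesssim e_j$. By (13),
$$|\Delta q_j\,\Delta\chi_j|\lesssim\eta\,l_+|\Delta\chi_j|=\eta\,(e_j+l_-|\Delta\chi_j|)\lesssim\eta(Z+\sqrt Z).$$
Altogether, $\|\Delta q\|^2\lesssim\eta(Z+\sqrt Z)$.

If the first term on the right of (18) is the larger, then $\|\Delta x\|\lesssim\eta$, and (17) follows from $\|\Delta x\|\le\|\Delta z\|$. Otherwise $Z^2\lesssim\eta\|\Delta z\|^2(Z+\sqrt Z)$, that is,
$$\frac{Z^{3/2}}{1+\sqrt Z}\lesssim\eta\|\Delta z\|^2.$$
The left side increases with $Z$. Since $Z\ge m_F\|\Delta x\|^2$ and $\Delta x$ is bounded, (17) follows again.

#### Step 3: The Circulation Bound

For a compact time interval $I$, define
$$E(I)=\int_I\|\nabla V\|^2d\tau,\qquad\mathcal R(I)=\int_IR\,d\tau,\qquad\omega(I)=|I|^{1/4}E(I)^{1/2}\mathcal R(I)^{1/4}.$$
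We claim that
$$\Big|\int_IF(x)^\top x'\,d\tau\Big|\lesssim1+\omega(I).\tag{19}$$
If $F$ is a gradient, this is immediate because $x\in X$. Otherwise (17) is available. We combine it with chaining, in the manner of [14], and Young's bisection argument [15].

Fix $\tau\in I$ and choose nested intervals $I_k\ni\tau$ with $I_0=I$ and $|I_k|=2^{-k}|I|$. Let $\tau_k$ minimize $R$ on $I_k$, with $\tau_0$ chosen independently of $\tau$. Then
$$R(\tau_k)\le\mathcal R(I)/|I_k|,\qquad\|z(\tau_{k+1})-z(\tau_k)\|^2\lesssim|I_k|E(I).$$
By (17), $\|x(\tau_{k+1})-x(\tau_k)\|\lesssim2^{-k/6}\omega(I)^{2/3}$. Summing over $k$ gives
$$\mathrm{diam}\,x(I)\lesssim\omega(I)^{2/3}\quad\text{for every }I.\tag{20}$$

The function $\omega$ is continuous in the endpoints, and it is superadditive by Hölder's inequality. Any interval can therefore be cut into two pieces, each with at most half its value of $\omega$. Repeating this gives nested partitions of $I$ into $2^k$ pieces with $\omega\le2^{-k}\omega(I)$.

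Let $\Sigma_k$ be the left Riemann-Stieltjes sum for $\int F^\top dx$ on the $k$th partition. Since $x$ is $C^1$ and $F$ is Lipschitz on $X$, (20) shows that $\Sigma_k$ tends to the integral. Cutting $[a,b]$ at $s$ changes the sum by
$$\big(F(x(s))-F(x(a))\big)^\top\big(x(b)-x(s)\big).$$
Let $k_0\ge0$ be the least integer with $2^{k_0}\ge\omega(I)$. Then $|\Sigma_{k_0}|\lesssim2^{k_0}$, and (20) gives
$$|\Sigma_{k+1}-\Sigma_k|\lesssim2^k\,2^{4(k_0-k)/3}=2^{k_0}2^{-(k-k_0)/3}.$$
Summing over $k\ge k_0$ proves (19).

#### Step 4: Confinement and the Upper Bound

Since $\|H\|\lesssim\|\nu\|$ and $A^\top$ is injective, the first line of (6) and (13) give $\|S_2\|\lesssim\|\nabla V\|+\|\nu\|\sqrt Q$. With (13), this yields
$$V\lesssim\|\nu\|^2R.\tag{21}$$

Let $I=[a,b]$ be an interval on which $V\ge c_0$, and put $M=\max_I\|\nu\|$. By (21), $|I|\lesssim M^2\mathcal R(I)$, so $\omega(I)\lesssim(M\,E(I)\,\mathcal R(I))^{1/2}$. Integrate (16), apply (15) and (19), and absorb $\frac14\mathcal R(I)$. Additive constants can be absorbed into $C\|\nu(a)\|$, because $\|\nu\|\gtrsim1$ and $E(I)\lesssim1$. The result is
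$$\tfrac\rho2\|\nu(b)\|+\tfrac14\mathcal R(I)\le C\|\nu(a)\|+C_1M\,E(I).\tag{22}$$

Suppose that $C_1E(I)\le\rho/4$. Applying (22) to the subinterval from $a$ to a maximizer of $\|\nu\|$ gives $M\lesssim\|\nu(a)\|$. Applying it to $I$ then gives $\mathcal R(I)\lesssim\|\nu(a)\|$.

By (5), any finite interval $[0,b]$ with $b\le\tau_*$ splits into a bounded number of such intervals. Hence
$$\max_{[0,b]}\|\nu\|+\mathcal R([0,b])\lesssim\|\nu(0)\|.\tag{23}$$
Now (21) gives $b\lesssim\|\nu(0)\|^3$. Thus $\tau_*$ is finite and obeys the upper bound in (11).

After $\tau_*$, the solution stays in the compact set $\Omega_{c_0}$, which completes item 1. On that set the PL inequality $\|\nabla V\|^2\ge2\underline\sigma^2V$ gives (12), as in [1, Prop. 3.3]. Compactness and uniqueness of the zero give $z\to z^*$.

#### Step 5: The Lower Bound

From (6), $\gamma_\mu=1$, and $G^\top\nu=S_1-F$,
$$\nu^\top\nu'=-(S_1-F)^\top S_1+\sum_j\tilde\lambda_j\big[(1-D_j^2)\nabla g_j^\top S_1+D_j\alpha_jS_{3j}\big].$$
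This is $O(\sqrt Q)$ by (9) and (13). Since $\|\nu(\tau_*)\|\lesssim1$, integration and (23) give
$$\|\nu(0)\|^2\lesssim1+\big(\tau_*\mathcal R([0,\tau_*])\big)^{1/2}\lesssim\big((1+\tau_*)\|\nu(0)\|\big)^{1/2}.$$
Therefore $\|\nu(0)\|^3\lesssim1+\tau_*$. $\blacksquare$

## V. Unequal Dual Gains

### A. Escape to Infinity

For every $\gamma_\mu>0$, (4) is a gradient flow of the same function in a constant metric, and it converges from $\{V<c^*\}$. Above the threshold, only $\gamma_\mu=1$ works for all games.

**Theorem 5.1 (Escape Under Any Gain Mismatch).** Let $\epsilon,\gamma_x,\gamma_\mu>0$ with $\gamma_\mu\ne1$. There is a game satisfying Assumptions 2.1–2.4, with costs $J_i=x_i^2/2$, affine inequalities, and one equality, for which a nonempty open set of initial conditions gives
$$\|z(\tau)\|\asymp\tau^{1/3}\ \text{ for large }\tau,\qquad\inf_{\tau\ge0}g_1(x(\tau))>0.$$
Consequently, (3) is globally convergent for all games satisfying Assumptions 2.1–2.4 if and only if $\gamma_\mu=1$.

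### B. Proof of Theorem 5.1

#### Step 1: The Game

The vectors $a_1=(1,1)^\top$ and $v=(1,\gamma_\mu)^\top$ are independent. We can therefore choose $a_2\in\mathbb R^2$ with $a_2^\top a_1=-3$ and $a_2^\top v=1$.

For a large integer $k$, take $n=k+1$, $p=k+2$, and $m=1$. Let $B\in\mathbb R^{(k+3)\times2}$ have the rows
$$B_1=\dots=B_k=a_1^\top/k,\qquad B_{k+1}=a_2^\top/k,\qquad B_{k+2}=(1,0),\qquad B_{k+3}=(0,1).$$
Let the columns of $G$ be an orthonormal basis of $\ker B^\top$, and set
$$F(x)=x,\qquad h(x)=Gx-d,\qquad d=(1,\dots,1,\,k,\,1/k,\,0)^\top.$$

The origin is a Slater point. The last coordinate vector is not in the range of $B$, so the last row $A$ of $G$ is nonzero. The first $p$ entries of $Bv$ are positive, and $(Bv)^\top h(x)$ is constant. Thus $h(x)$, and hence $x$, is bounded on the feasible set. All four assumptions hold.

#### Step 2: The Drift at Infinity

The orthogonal projection of $h(x)$ onto the range of $B$ is the constant vector $s=Bw$, where $w=-(B^\top B)^{-1}B^\top d$. Put $\Gamma=\mathrm{diag}(I_p,\gamma_\mu)$ and $P=B^\top\Gamma^{-1}B$. As $k\to\infty$,
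$$w\to-(a_1+a_2),\qquad a_1^\top w\to1,\qquad P^{-1}\to\mathrm{diag}(1,\gamma_\mu).$$

Choose a closed convex cone $\mathcal C\subset\mathbb R^2$ with $v$ in its interior, such that $a_1^\top\ell$, $a_2^\top\ell$, and $\ell_1$ are positive on $\mathcal C\setminus\{0\}$. On this set define
$$\Xi(\ell)=P^{-1}\sum_{j\le p}\frac{s_j(s_j^2+\epsilon^2)}{2(B_j\ell)^2}B_j^\top.$$
Each of the first $k$ summands equals $(a_1^\top w)(s_1^2+\epsilon^2)\,a_1/(2(a_1^\top\ell)^2)$. On unit vectors of $\mathcal C$, the last two summands stay bounded as $k\to\infty$. Hence, uniformly on those unit vectors,
$$\frac{\Xi(\ell)}k\to\frac{\epsilon^2}{2(a_1^\top\ell)^2}\,v.$$
Fix $k$ so large that $s_1>0$ and $\Xi$ maps these unit vectors into $\mathrm{int}\,\mathcal C$.

#### Step 3: A Trapping Region

Use the coordinate $\ell=P^{-1}B^\top\Gamma^{-1}\mathrm{col}(\lambda,\mu)$. Since $B^\top G=0$, (4) and (6) give
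$$\ell'=P^{-1}\sum_{j\le p}\big[(1-D_j)\nabla g_j^\top S_1+\alpha_jS_{3j}\big]B_j^\top.\tag{24}$$
For small $\eta\in(0,1)$, consider the open set
$$\mathcal U=\{z:\ \ell\in\eta^{-1}v+\mathrm{int}\,\mathcal C,\ \ 2V(z)<\|s\|^2+\eta\}.$$
The following estimates are uniform in $\eta$.

On $\mathcal U$, the vectors $x$, $\tilde\lambda-\lambda$, and $G^\top\nu$ are bounded, by Lemma 3.1 and (2). Since $BP^{-1}B^\top\Gamma^{-1}$ is a projection onto the range of $B$, it follows that $\mathrm{col}(\lambda,\mu)=B\ell+O(1)$. Thus $\lambda_j\asymp\|\ell\|\ge1/\eta$ and $S_3=g+O(\eta)$. Consequently,
$$2V=\|s\|^2+\|S_1\|^2+\|h(x)-s\|^2+O(\eta),$$
so $S_1$ and $h(x)-s$ are $O(\sqrt\eta)$.

Substituting $\alpha_j=(g_j^2+\epsilon^2)/(r_j(r_j+\lambda_j))$ and $1-D_j=O(\|\ell\|^{-2})$ into (24) gives
$$\|\ell\|^2\ell'=\Xi(\ell/\|\ell\|)+O(\sqrt\eta).$$
For small $\eta$, the right side lies in a compact subset of $\mathrm{int}\,\mathcal C$. So $\ell(\tau)\in\ell(0)+\mathcal C$ while the solution is in $\mathcal U$. Since $V$ does not increase, the solution never leaves. Moreover, $\ell_1'\asymp\ell_1^{-2}$ and $g_1\ge s_1/2$, which give the two assertions.

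It remains to check that $\mathcal U$ is nonempty. Take $x=G^\top d$ and $\nu=uBv-Gx$ with $u$ large. The first $p$ entries of $\nu$ are positive, so they determine $\lambda$. Then $h(x)=s$, $S_1=0$, $\ell=uv+O(1)$, and $2V\to\|s\|^2$ as $u\to\infty$. $\blacksquare$

## VI. Distributed Convergence Analysis

In the architecture of [1], agent $i$ holds $z_i=\mathrm{col}(x_i,\pi_i)$, where $\pi_i$ is its copy of $\mathrm{col}(\lambda,\mu)$. It also holds estimates $y_{ij}$ of $z_j$, with $y_{ii}=z_i$. Let $\hat z_i$ consist of its estimates of all primal blocks, together with $\pi_i$. On a connected undirected graph with weights $a_{ik}$, the closed loop is
$$\begin{aligned}\dot x_i&=-\sigma\,\nabla_{x_i}V(\hat z_i),\\ \dot\pi_i&=-\sigma\,\nabla_{(\lambda,\mu)}V(\hat z_i)-\kappa\textstyle\sum_ka_{ik}(\pi_i-\pi_k),\\ \dot y_{ij}&=-\xi\textstyle\sum_ka_{ik}(y_{ij}-y_{kj}),\qquad i\ne j.\end{aligned}\tag{25}$$
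The gains are $\xi=k_o+c_o\mu_o$ and $\kappa=k_d\mu_o$, where $\mu_o=(T/(T-t))^{\gamma_c}$, $\gamma_c>1$, and $k_o>0$. The gradients are those of the centralized $V$. In this normalization, the factor $N$ in the dual updates of [1] has cancelled the factor $1/N$ from averaging, as in the proof of [1, Thm. 5.1].

**Theorem 6.1 (Convergence From Any Bounded Set).** Let Assumptions 2.1–2.4 hold, and let $\nabla V$ be locally Lipschitz. For every bounded set of initial conditions of (25), there are $c_o^*,k_d^*$ with the following property. Whenever $c_o>c_o^*$ and $k_d>k_d^*$, all states remain bounded, and
$$\mathrm{col}(x,\pi_i)\to z^*,\qquad y_{ij}-z_j\to0\qquad\text{as }t\to T^-,\ \text{for all }i,j.$$

The Lipschitz property is also used in [1]. It holds, for example, for $C^3$ data. Appendix III derives the theorem from Theorem 4.1 by a two-time-scale argument of the standard kind [16].

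## VII. Worked Examples

### A. Allocation on a Simplex

Take $g(x)=-x$ and $\mathbf 1^\top x=1$. The perturbed constraints are solvable exactly when $\mathbf 1^\top v+w\ge-1$. Hence
$$\rho=\frac1{\sqrt{n+1}},\qquad c^*=\frac1{2(n+1)}.$$
The inequality matrix has full row rank, so the assertion in [1, Prop. 3.1] that $c^*=+\infty$ in that case does not hold as stated. Here the threshold even tends to zero as the game grows. The global convergence inferred from that assertion is nevertheless true for the centralized flow, by Theorem 4.1.

### B. Sensor Coverage

The sensor problem of [1] has the single constraint $g(x)=\|x\|^2-P_0$ with $P_0=2000$. Here $\mathcal K=[-P_0,\infty)$, so $c^*=2\times10^6$. The constraint is analytic, and Theorems 4.1 and 6.1 apply.

The cubic law is explicit if all targets are moved to the origin. Then $F(0)=0$, the line $x=0$ is invariant, and on it
$$\lambda'=\alpha S_3\sim-\frac{P_0(P_0^2+\epsilon^2)}{2\lambda^2}\qquad(\lambda\to\infty).$$
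Integrating gives $\tau_*\sim2\lambda(0)^3/\big(3P_0(P_0^2+\epsilon^2)\big)$ as $\lambda(0)\to\infty$.

## VIII. Conclusions

For the games considered, the compactness threshold marks the end of uniform convergence, while convergence itself persists. The FB function exerts a restoring drift of order $\|z\|^{-2}$, and the flow returns after an accumulated gain of cubic order. Whether the drift leads inward depends on the metric used for the multipliers, which is why any mismatch between the two dual gains permits escape.

Curvature regularity was used only to bound the circulation of a pseudo-gradient without a potential. We do not know whether it can be removed. The dependence of the constants on $\epsilon$, and the case of an unbounded feasible set, also remain to be studied.

## Appendix I. Proof of Lemma 2.5

A continuous positive definite Hessian is bounded above and below on compact convex sets, which gives (1).

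For analytic $\phi$ we use a standard Noetherian finiteness argument; compare [17]. For $\zeta=(x,\theta)$, expand
$$\psi(\zeta,s)=\theta^\top\nabla^2\phi(x+s\theta)\theta=\sum_ia_i(\zeta)s^i\ \ge0.$$
Fix $\zeta_0$. The ring of analytic germs at $(\zeta_0,0)$ is local and Noetherian, so the ideal $\mathcal I$ generated by all the $a_i$ is generated by some $a_0,\dots,a_l$. Write $\psi=\sum_{i\le l}a_is^i+s^{l+1}\psi_1$. Then $\psi_1\in\mathcal I+(s^k)$ for every $k$, and Krull's intersection theorem gives $\psi_1\in\mathcal I$. Thus $|\psi_1|\le C\sum_{i\le l}|a_i|$ near $(\zeta_0,0)$.

All norms on polynomials of degree at most $l$ are equivalent. Hence there is $c_l>0$ such that, for $\zeta$ near $\zeta_0$ and small $s>0$,
$$\begin{aligned}\frac{\phi(x+s\theta)-\phi(x)-s\nabla\phi(x)^\top\theta}{s^2}&=\int_0^1(1-u)|\psi(\zeta,su)|\,du\\&\ge\sum_{i\le l}|a_i|\,(c_ls^i-Cs^{l+1})\ \ge\ \tfrac{c_l}2\,a_0.\end{aligned}$$
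A finite cover makes this uniform for $x$ in a compact set, $\|\theta\|=1$, and $s\le s_1$, for some $s_1>0$. The numerator is nondecreasing in $s\ge0$, so the estimate extends to any bounded range of $s$ with a smaller constant. This is (1). $\blacksquare$

## Appendix II. Proofs of Lemma 3.1 and Proposition 3.2

*The margin.* Since $A$ is onto, $\mathrm{col}(v,Ax-b)$ is interior to $\mathcal K$ whenever $v>g(x)$. A Slater point therefore gives $\rho>0$. Since $g$ is bounded below on the feasible set, $\mathrm{col}(-u\mathbf 1,0)\notin\mathcal K$ for large $u$. So $\rho<\infty$.

*The zero.* We have $S_{3j}=0$ exactly when $g_j<0$ and $\lambda_j=\epsilon^2/(2|g_j|)$. In that case $\tilde\lambda_j=\varphi'(g_j)$, where $\varphi$ is a primitive on $(-\infty,0)$ of $s\mapsto\tilde\lambda(\epsilon^2/(2|s|))$. This function is convex and increasing, and it tends to $+\infty$ at $0$.

Let $\Psi=\sum_j\varphi(g_j)$ on $\{g<0,\ Ax=b\}$, and $\Psi=+\infty$ elsewhere. Then $\Psi$ is closed, proper, and convex. Zeros of $S$ correspond to zeros of $F+\partial\Psi$, with $\mu$ determined uniquely because $A$ has full row rank. This operator is maximal monotone and strongly monotone, so it has exactly one zero.

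*The estimates.* By (2), $S_{3j}>g_j$ and $S_{3j}>-\lambda_j$. On $\Omega_c$ we therefore have $\lambda_j\ge-\sqrt{2c}$ and
$$\max\{g_1(x),\dots,g_p(x),\|Ax-b\|\}\le\sqrt{2c}.$$
The convex function on the left has a nonempty bounded zero sublevel set, so all its sublevel sets are bounded [18, Cor. 8.7.1]. This defines $X$.

For bounded $\lambda_j$, the scalar estimates in (9) follow from continuity and positivity. For $\lambda_j\to\infty$, they follow from the definitions and the identities
$$r_j-\lambda_j=\frac{g_j^2+\epsilon^2}{r_j+\lambda_j},\qquad\alpha_j=\frac{r_j-\lambda_j}{r_j}.$$
The estimate for $\|\nu\|$ then follows because $p\ge1$ and $x\in X$.

For (10), enclose the closed ball of radius $\rho_1$ in a polytope with vertices in $\mathcal K$, and pick a feasible point for each vertex. By convexity, each perturbation in the ball has a feasible point $y$ in the convex hull of these finitely many points. Take the perturbation $-\rho_1\nu/\|\nu\|$. Since $\tilde\lambda>0$, the function $\nu^\top h$ is convex, and
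$$-\rho_1\|\nu\|\ge\nu^\top h(y)\ge\nu^\top h(x)+(S_1-F(x))^\top(y-x)\ge\nu^\top h(x)-C.$$
This proves Lemma 3.1.

*The threshold.* If $\sqrt{2c}<\rho_1<\rho$, then (9) and (10) give
$$\rho_1\|\nu\|\le-\nu^\top\mathrm{col}(S_3,S_2)+C\le\sqrt{2c}\,\|\nu\|+C$$
on $\Omega_c$. So $\Omega_c$ is compact.

Conversely, suppose that $\Omega_c$ is compact, with $c>0$. Since $S$ is a local diffeomorphism, $S(\{V<c\})$ is open. It contains $0$ and is relatively closed in the open ball of radius $\sqrt{2c}$, so it equals that ball. By compactness, $S(\Omega_c)$ is the closed ball. Every vector $\mathrm{col}(S_3,S_2)$ is interior to $\mathcal K$, because $S_3>g$. Hence $\sqrt{2c}<\rho$. $\blacksquare$

## Appendix III. Proof of Theorem 6.1

Work in the time $\tau$, where the consensus gains become
$$\hat\xi=\xi/\sigma\ge c_oT/\mu_c,\qquad\hat\kappa=\kappa/\sigma\ge k_dT/\mu_c.$$
Let $\bar\pi$ be the average of the $\pi_i$, and put $\bar z=\mathrm{col}(x,\bar\pi)$. Stack the differences $\pi_i-\bar\pi$ into $\delta$, and the errors $y_{ij}-z_j$ into $e$. Let $\theta>0$ be a lower bound for the algebraic connectivity and for the eigenvalues of all grounded Laplacians.

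Write $\Theta=\max_i\|\nabla V(\hat z_i)\|$, and let $D^+$ denote the upper right derivative. Then (25) gives
$$\begin{aligned}D^+\|\delta\|&\le-\theta\hat\kappa\|\delta\|+C_0\Theta,\\ D^+\|e\|&\le-\theta\hat\xi\|e\|+C_0\hat\kappa\|\delta\|+C_0\Theta,\end{aligned}$$
where $C_0$ depends only on the graph. Set
$$Y=\|e\|+(1+2C_0/\theta)\|\delta\|,\qquad\varkappa=(\theta T/\mu_c)\min\{c_o,k_d/2\}.$$
Then $\|\hat z_i-\bar z\|\le Y$ and $D^+Y\le-\varkappa Y+C\Theta$. Let $Y_0$ bound $Y(0)$ on the given set of initial conditions.

Put $c_0=\min\{c^*,1\}/4$. By Theorem 4.1, the solutions of $\zeta'=-\nabla V(\zeta)$ with $\zeta(0)=\bar z(0)$ are uniformly bounded, and they lie in $\Omega_{c_0}$ at a common time $\tau_1\ge1$. Take a closed ball $\mathcal B$ containing $\Omega_{2c_0}$ and the unit neighborhood of these solutions. While $\bar z\in\mathcal B$ and $Y\le Y_0+1$, the Lipschitz property gives
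$$\|\bar z'+\nabla V(\bar z)\|\le LY,\qquad D^+Y\le-(\varkappa-L)Y+L\|\nabla V(\bar z)\|,\tag{26}$$
with $L$ independent of $c_o$ and $k_d$.

For $\varkappa\ge2L$, it follows that $Y\le Y_0e^{-\varkappa\tau/2}+C/\varkappa$. Gronwall's inequality then gives $\|\bar z-\zeta\|\le C/\varkappa$ up to time $\tau_1$. For large $\varkappa$, neither condition preceding (26) can therefore fail before $\tau_1$, and $U=V(\bar z)+Y^2$ satisfies $U(\tau_1)<2c_0$.

While $U\le2c_0$, both conditions still hold, and (26) gives
$$D^+U\le-\|\nabla V\|^2+3LY\|\nabla V\|-\varkappa Y^2\le-\tfrac12\|\nabla V\|^2-\big(\varkappa-\tfrac92L^2\big)Y^2.$$
The PL inequality holds on the compact set $\Omega_{2c_0}$. So for large $\varkappa$, $U$ stays below $2c_0$ and decays exponentially in $\tau$. Hence $\bar z\to z^*$, $\delta\to0$, and $e\to0$, and all states are bounded. $\blacksquare$

## References

[1] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865, 2026.

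[2] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Optimization via a control-centric framework," arXiv:2510.05455, 2025.

[3] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[4] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, 1992.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] A. Dreves, F. Facchinei, C. Kanzow, and S. Sagratella, "On the solution of the KKT conditions of generalized Nash equilibrium problems," *SIAM J. Optim.*, vol. 21, 2011.

[7] L.-Z. Liao, H. Qi, and L. Qi, "Solving nonlinear complementarity problems with neural networks: A reformulation method approach," *J. Comput. Appl. Math.*, vol. 131, 2001.

[8] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization," arXiv:1906.02027, 2019.

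[9] B. Chen, X. Chen, and C. Kanzow, "A penalized Fischer-Burmeister NCP-function," *Math. Program.*, vol. 88, 2000.

[10] K. Liu and J. Hu, "Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization," arXiv:2611.02991, 2026.

[11] A. Zenati and K. Youcef-Toumi, "KKT residual sliding manifolds: A projection-free structured finite-time solver for nonlinear constrained optimisation," arXiv:2610.15545, 2026.

[12] J. Renegar, "Some perturbation theory for linear programming," *Math. Program.*, vol. 65, 1994.

[13] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control Optim.*, vol. 17, 1979.

[14] A. M. Garsia, E. Rodemich, and H. Rumsey, "A real variable lemma and the continuity of paths of some Gaussian processes," *Indiana Univ. Math. J.*, vol. 20, 1970.

[15] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

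[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] J. Denef and L. van den Dries, "$p$-adic and real subanalytic sets," *Ann. of Math.*, vol. 128, 1988.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.
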